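\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ADD}{\mathrm{ADD}}
\newcommand{\PFA}{\mathrm{PFA}}
\newcommand{\CUSUM}{\textsc{cusum}}
\newcommand{\vphi}{\boldsymbol{\varphi}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vK}{\mathbf{K}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\tp}{^{\top}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
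\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Short Proof of the Efficiency Theorem\\
for Moment-Based Sequential Change-Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bounded increment built from the moments of a feature dictionary can drive the cumulative-sum,
Shiryaev--Roberts and Shiryaev rules. Zabolotnii (2026) showed that one factor bounds the delay
each of them loses against the optimum. The original proof uses a different false-alarm argument
for each rule, and it imports the minimax and the Bayesian lower bounds on the delay. This paper
proves the whole theorem, both lower bounds included, from stopped sums and elementary
inequalities. A discount factor merges the two formulations. The discounted statistic then gives
all three false-alarm bounds, and its logarithm gives the delay bounds. Both lower bounds come
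from a one-step estimate for $u\log u+2\sqrt u$, evaluated at the discounted likelihood-ratio
Shiryaev--Roberts statistic. The constant in that estimate is explicit, so the comparison with
the exact optimum holds at finite thresholds.
\end{abstract}


\section{Introduction}\label{sec:intro}

\subsection{The problem}

A stream of independent observations switches from a density $f_0$ to a density $f_1$ at an
unknown time $\tau$. A detector has to report the switch promptly, and seldom before it happens.
The classical detectors accumulate the log-likelihood ratio $\ell=\log(f_1/f_0)$.
\citet{zab} runs three of them on a substitute, a bounded increment $\Lambda$ computed from the
means and covariances of $s$ features.

The main result of that work, its Theorem~5.1, measures the cost of the substitution. It finds
the scale at which $\Lambda$ is a log-likelihood ratio, and it bounds the false alarms and the
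delay of each rule. It then compares each delay with the best attainable one through a factor
$e(s)\le1$, and identifies the limit of that factor for small changes. All five parts are
restated below as Theorem~\ref{thm:main} and proved under the original hypotheses.

\subsection{Contributions}

\begin{itemize}
\item \emph{The three false-alarm bounds are one inequality.} With time discounted by $1-p$, the
  run-length constraint is the case $p=0$ of the Bayesian constraint, and the three statistics
  obey the same pair of one-step inequalities. One telescoping sum covers them all
  (Proposition~\ref{prop:upper}). It replaces Ville's inequality, Lorden's reduction to one-sided
  tests, and the posterior odds of an auxiliary Bayesian model.
\item \emph{The two lower bounds come from the same sum.} Applied to $u\log u+2\sqrt u$, it
  bounds the delay of an arbitrary detector from below in both formulations
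  (Proposition~\ref{prop:lower}). No change time or window has to be selected, and neither a law
  of large numbers nor optimal stopping theory enters. This is the main new step.
\item \emph{The proof is self-contained and the conclusion is slightly stronger.} No theorem of
  change-point theory is quoted in it. The factor $(1+o(1))/e(s)$ of the original statement is
  obtained in the explicit form \eqref{eq:ratio}, measured against the exact optimum.
\end{itemize}

\subsection{What is not claimed}

\begin{remark}[Scope]
(i)~Apart from the explicit form of \eqref{eq:ratio}, Theorem~\ref{thm:main} is due to
\citet{zab}. (ii)~The arguments for the tilt, the upper bound on the delay, the inequality
$e(s)\le1$ and the local limit are condensed versions of standard ones used there, and no new
idea is claimed for them. (iii)~The first-order lower bounds are classical, and so are sharper
expansions of the optimal delay. What is offered is a common elementary derivation, whose
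constant is not optimised.
\end{remark}

\subsection{Related work}

The shortest earlier treatment of the two run-length bounds known to the present author is that
of \citet{shin}. They dominate the \CUSUM{} statistic by the Shiryaev--Roberts statistic and use
the classical martingale property of the latter \citep[see][]{pollak87}.
Proposition~\ref{prop:upper}(i) at $p=0$ is their argument. \citet{ramdas} replaces elapsed time
by a general clock, and the discounted statistic below is a clocked e-process in that sense. The
observation added here is that the geometric clock returns exactly Shiryaev's bound
$1/(1+B)$. Detectors with a mismatched increment are also analysed by \citet{wuyang} and
\citet{cooper}.

The minimax lower bound is Theorem~3 of \citet{lorden}. Its usual modern proof, due to
\citet{lai}, selects a window in which a false alarm is unlikely, changes the measure on it, and
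controls the log-likelihood ratio by a law of large numbers. The Bayesian bound with a fixed
geometric prior takes a further argument of that kind \citep{tv}. A second route goes through
exact optimality \citep{shiryaev,moustakides,pt} and an analysis of the optimal rule; with
renewal theory it yields finer expansions \citep{tpp}.

Proposition~\ref{prop:lower} borrows two ideas from that second route. One is to average the
delay over the change time and express the average through the Shiryaev--Roberts statistic
\citep{shiryaev,pt}. The other is to bound the cost of every stopping time by the drift of a
function of the statistic, as is done with It\^o's formula for Brownian motion
\citep{beibel,bm}. There the function solves an equation specific to the model. Here an
inequality is enough, and one explicit function serves every pair $(f_0,f_1)$ and every $p$.


\section{Setting and the three procedures}\label{sec:setting}

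\subsection{Model, metrics, assumptions}

Let $\cF_n=\sigma(x_1,\dots,x_n)$, with $\cF_0$ trivial. Under $\Prob_k$, $1\le k\le\infty$, the
$x_n$ are independent, with density $f_0$ for $n<k$ and $f_1$ for $n\ge k$. For a function of one
observation, $\E_0$ and $\E_1$ denote its means under $f_0$ and $f_1$. The geometric prior with
parameter $p\in(0,1)$ is $\Pr(\tau=k)=p(1-p)^{k-1}$, and $\Pr$ and $\E$ refer to the resulting
joint law. Detectors are $(\cF_n)$-stopping times with values in $\{1,2,\dots,\infty\}$.

\begin{definition}[Metrics]
False alarms of $T$ are measured by $\E_\infty T$ or by $\PFA(T)=\Pr(T<\tau)$. Its delay in
Lorden's sense is
\[
\ADD(T)=\sup_{k\ge1}\ \operatorname*{ess\,sup}\ \E_k\bigl[(T-k+1)^+\mid\cF_{k-1}\bigr],
\]
and its delay in Shiryaev's sense is $\E[(T-\tau+1)^+\mid T\ge\tau]$.
\end{definition}

Fix a dictionary $\Phi$ of $s$ features, collected in
$\vphi=(\varphi_1,\dots,\varphi_s)\tp$. Let $\vu_j$ and $\mC_j$ be the mean and the covariance of
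$\vphi$ under $f_j$. Put $\vY=\vu_1-\vu_0$, and let $D=\E_1\ell$ be the Kullback--Leibler
divergence.

\begin{assumption}[Standing hypotheses]\label{ass:main}
The features are bounded, $\mC_0$ is positive definite, $f_1=0$ on $\{f_0=0\}$,
$\vY\ne\mathbf0$, and $D<\infty$.
\end{assumption}

\begin{assumption}[Local family]\label{ass:local}
With $f_0$ and $\Phi$ fixed, Assumption~\ref{ass:main} holds for $f_1=g_\theta$, $\theta>0$. There
is a score $q$ with $\E_0q=0$ and $I=\E_0q^2\in(0,\infty)$ such that, as $\theta\downarrow0$,
\[
\frac{\sqrt{g_\theta}-\sqrt{f_0}}{\theta}\to\tfrac12\,q\sqrt{f_0}\quad\text{in }L^2,
\qquad \frac{D}{\theta^2}\to\frac I2 .
\]
\end{assumption}

\subsection{The increment}

With $\mF=\mC_0+\mC_1$, which is positive definite, define
\[
\vK=\mF^{-1}\vY,\qquad
\Lambda=\vK\tp\bigl(\vphi-\tfrac12(\vu_0+\vu_1)\bigr),\qquad
J=\vK\tp\vY=\vK\tp\mF\vK>0 .
\]
These are $\Lambda^{(s)}$ and $J(s)$ of \citet{zab}. The function $\Lambda$ is bounded, and taking
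means in its definition gives
\begin{equation}\label{eq:means}
\E_0\Lambda=-J/2,\qquad \E_1\Lambda=J/2 .
\end{equation}
In particular $\Lambda_{\max}=\sup_x\Lambda(x)$ lies in $(0,\infty)$.

\subsection{The procedures}

Let $\theta_0$ be the root supplied by Theorem~\ref{thm:main}(a), and set
$Z_n=\theta_0\Lambda(x_n)$. The \CUSUM{}, Shiryaev--Roberts and Shiryaev statistics start from
zero and evolve by
\[
W_n=\max(0,W_{n-1}+Z_n),\qquad
R_n=(1+R_{n-1})e^{Z_n},\qquad
S_n=\frac{(p+S_{n-1})e^{Z_n}}{1-p}.
\]
For positive $h$, $A$ and $B$, the detectors $T_h$, $T_A$ and $T_B$ stop at the first $n$ with
$W_n\ge h$, $R_n\ge A$ and $S_n\ge B$ respectively.


\section{Two formulations as one discounted problem}\label{sec:discount}

\subsection{A common constraint}

From now on $p\in[0,1)$, and $p=0$ stands for the minimax formulation. Write
$\rho=1-p=e^{-c}$. For a detector $T$ put
\[
m(T)=\sum_{k\ge1}\rho^{k-1}\Prob_\infty(T\ge k),\qquad
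a(T)=\sum_{k\ge1}\rho^{k-1}\E_k(T-k+1)^+,\qquad
r(T)=\frac1{m(T)}-p .
\]
The event $\{T\ge k\}$ belongs to $\cF_{k-1}$, on which $\Prob_k$ and $\Prob_\infty$ agree.
Conditioning on $\cF_{k-1}$ in each term of $a(T)$ therefore gives
\begin{equation}\label{eq:average}
a(T)\le\ADD(T)\,m(T).
\end{equation}
For the same reason, when $p>0$,
\begin{equation}\label{eq:bayes}
\PFA(T)=1-p\,m(T),\qquad \E[(T-\tau+1)^+\mid T\ge\tau]=a(T)/m(T).
\end{equation}
When $p=0$, $m(T)=\E_\infty T$. The two false-alarm constraints thus take a single form:
\begin{equation}\label{eq:constraint}
r(T)\le\frac1\gamma
\quad\Longleftrightarrow\quad
\begin{cases}
\E_\infty T\ge\gamma, & p=0,\\
\PFA(T)\le(1+p\gamma)^{-1}, & p>0.
\end{cases}
\end{equation}
Let $d(T)$ be the delay in Lorden's sense if $p=0$ and in Shiryaev's sense if $p>0$. By
\eqref{eq:average} and \eqref{eq:bayes}, $d(T)\le\ADD(T)$ in either case. The optimal delay at
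level $\gamma$ is
\[
d^*(\gamma)=\inf\{d(T):r(T)\le1/\gamma\}.
\]

\subsection{Upper and lower bounds}

\begin{proposition}[Threshold rules]\label{prop:upper}
Let $Z$ be a bounded function with $\E_0e^Z=1$ and $\mu=\E_1Z>0$, and write $z=\sup Z$ and
$Z_n=Z(x_n)$. Let $(U_n)$ be adapted, with $U_0=0$ and
\begin{equation}\label{eq:sandwich}
\max(1,U_{n-1})\,e^{Z_n+c}\ \le\ U_n\ \le\ (1+U_{n-1})\,e^{Z_n+c}.
\end{equation}
Then $T=\inf\{n\ge1:U_n\ge\gamma\}$ satisfies
\begin{enumerate}
\item[(i)] $r(T)\le1/\gamma$ for every $\gamma>0$;
\item[(ii)] $\ADD(T)\le(\log\gamma+z+c)/(\mu+c)$ for every $\gamma>1$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Arbitrary detectors]\label{prop:lower}
Let $f_1=0$ on $\{f_0=0\}$ and $0<D<\infty$. Put $\delta=1-\int\sqrt{f_0f_1}\in(0,1)$ and
$C=1+2\log(1/\delta)$. Then, for every $p\in[0,1)$ and $\gamma>0$,
\[
d^*(\gamma)\ \ge\ \frac{\log\gamma-C}{D+c}.
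\]
\end{proposition}

Appendix~\ref{app:discount} proves both propositions.

\begin{remark}[Why the square root]
Let $Q$ follow the upper recursion in \eqref{eq:sandwich} with $\ell$ in place of $Z$. Under
$\Prob_\infty$ the sum $a(T)$ accrues at rate $1+Q$. The discounted drift of $Q\log Q$ is $D+c$
times that rate, plus an error of at most $1+\log(1+Q)$. The drift of $\sqrt Q$ is negative and of
order $\sqrt Q$ for large $Q$. Adding $2\sqrt Q$ therefore reduces the logarithmic error to the
constant $C$.
\end{remark}


\section{Efficiency of the three procedures}\label{sec:main}

In the statement, $p=c=0$ for $T_h$ and $T_A$, while for $T_B$ the number $p$ is the prior
parameter and $c=\log\{1/(1-p)\}$. The \emph{level} of the three rules is, respectively,
\[
\gamma=e^h,\qquad \gamma=A,\qquad \gamma=B/p .
\]

\begin{theorem}[Efficiency theorem; \citealp{zab}]\label{thm:main}
Under Assumption~\ref{ass:main} the following hold.
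\begin{enumerate}
\item[(a)] \emph{(Tilt.)} Apart from $t=0$, the equation $\E_0e^{t\Lambda}=1$ has a single real
solution $\theta_0$, and $\theta_0>0$. Thus $e^{\theta_0\Lambda}f_0$ is a density, whose
likelihood ratio against $f_0$ at $x_n$ is $e^{Z_n}$.
\item[(b)] \emph{(False alarms.)} At all positive thresholds,
\[
\E_\infty T_h\ge e^h,\qquad \E_\infty T_A\ge A,\qquad \PFA(T_B)\le(1+B)^{-1}.
\]
Once the rule $T_B$ is fixed, $\PFA(T_B)$ is determined by $f_0$ and $p$.
\item[(c)] \emph{(Delay.)} Each of the three rules, at any level $\gamma>1$, satisfies
\[
d(T)\le\ADD(T)\le\frac{\log\gamma+\theta_0\Lambda_{\max}+c}{\theta_0\E_1\Lambda+c},
\qquad \E_1\Lambda=J/2>0 .
\]
\item[(d)] \emph{(Efficiency.)} The factor $e(s)=\theta_0\E_1\Lambda/D$ lies in $(0,1]$, and it
equals one exactly when $\theta_0\Lambda=\ell$ $f_0$-almost surely. The choices $h=\log\gamma$ and
$A=\gamma$ meet the constraint $\E_\infty T\ge\gamma$. The choice $B=\alpha^{-1}-1$, of level
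$\gamma=(1-\alpha)/(p\alpha)$, meets $\PFA(T)\le\alpha$. In each case, as soon as
$\log\gamma>C$,
\begin{equation}\label{eq:ratio}
\frac{d(T)}{d^*(\gamma)}\le\frac{\ADD(T)}{d^*(\gamma)}
\le\frac1{e(s)}\cdot\frac{\log\gamma+\theta_0\Lambda_{\max}+c}{\log\gamma-C},
\end{equation}
and the same is true with the asymptotic optimum $(\log\gamma)/(D+c)$ in place of $d^*(\gamma)$.
The right-hand side is $1/e(s)+O(1/\log\gamma)$, hence $(1+o(1))/e(s)$, as $\gamma\to\infty$ or as
$\alpha\to0$ with $p$ fixed.
\item[(e)] \emph{(Local limit.)} Under Assumption~\ref{ass:local}, as $\theta\downarrow0$,
\[
\theta_0\to2,\qquad e(s)\to\kappa(\Phi)=\frac{\vB\tp\mC_0^{-1}\vB}{I},
\qquad\text{where }\vB=\E_0[(\vphi-\vu_0)q].
\]
The limit $\kappa(\Phi)$ lies in $[0,1]$, and it equals one exactly when $q$ is $f_0$-almost surely
a linear combination of the entries of $\vphi-\vu_0$.
\end{enumerate}
\end{theorem}

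Appendix~\ref{app:main} derives the theorem. Parts (b) and (c) are
Proposition~\ref{prop:upper}, and \eqref{eq:ratio} is the quotient of the two propositions.
Table~\ref{tab:routes} shows where the proof is simpler than the original, and than the one
obtained by substituting the shortest earlier arguments known to the present author.

\begin{table}[ht]
\centering\small
\caption{The five arguments that are replaced here by the identity \eqref{eq:telescope}.}
\label{tab:routes}
\begin{tabular}{@{}p{3.2cm}p{4cm}p{4.6cm}p{2.3cm}@{}}
\toprule
Step & \citet{zab} & Shortest earlier route & Here\\
\midrule
\CUSUM{} run length & Ville's inequality and Lorden's reduction & domination by $R_n$
\citep{shin} & drift of $U$\\
Shiryaev--Roberts run length & martingale $R_n-n$ & the same martingale & drift of $U$\\
Shiryaev false alarm & posterior odds in an auxiliary model & posterior odds & drift of $U$\\
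\addlinespace
Minimax optimum & quoted & window, change of measure, law of large numbers \citep{lai}
& estimate \eqref{eq:drift}\\
Bayesian optimum & quoted & a second such argument \citep{tv} & estimate \eqref{eq:drift}\\
\bottomrule
\end{tabular}
\end{table}


\section{Open questions}

\emph{The constant.} The function $u\log u+2\sqrt u$ was chosen for the brevity of its drift
estimate. The smallest function of $\delta$ that can replace $C$ in
Proposition~\ref{prop:lower} is not determined here.

\emph{Small changes at moderate levels.} In the local limit $\delta\to0$, so $C$ diverges, and
\eqref{eq:ratio} yields the factor $1/\kappa(\Phi)$ only when $\log\gamma$ is large compared with
$\log(1/\delta)$. The present bounds say nothing about the loss when $\gamma\theta^2$ stays bounded.


\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:discount}}\label{app:discount}

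For an adapted, $\Prob_\infty$-integrable sequence $V$, let
$\Delta_nV=\rho\,\E_\infty[V_n\mid\cF_{n-1}]-V_{n-1}$ be its discounted drift. If $T$ is a bounded
detector, then $\rho^TV_T-V_0$ is the finite sum of the terms
$\ind\{T\ge n\}\rho^{n-1}(\rho V_n-V_{n-1})$. Since $\{T\ge n\}\in\cF_{n-1}$,
\begin{equation}\label{eq:telescope}
\E_\infty[\rho^TV_T]=V_0+\E_\infty\sum_{n\le T}\rho^{n-1}\Delta_nV .
\end{equation}
Also, every detector with $m(T)<\infty$ satisfies
\begin{equation}\label{eq:geometric}
\E_\infty[\rho^T;\,T<\infty]=1-p\,m(T)=r(T)\,m(T).
\end{equation}
For $p>0$ this follows by summing the geometric series in
$m(T)=\E_\infty\sum_{n\le T}\rho^{n-1}$. For $p=0$ it says that an integrable $T$ is almost surely
finite.

\subsubsection{Proof of Proposition~\ref{prop:upper}}

\paragraph{(i) False alarms.}
This is the argument of \citet{shin} with a discount. If $m(T)=\infty$, then $p=0$ and $r(T)=0$.
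Otherwise note that each $U_n$ is bounded and non-negative, and that $\Delta_nU\le1$ by the upper
inequality in \eqref{eq:sandwich}. Applying \eqref{eq:telescope} at $T\wedge N$ gives
\[
\gamma\,\E_\infty[\rho^T;\,T\le N]\le\E_\infty[\rho^{T\wedge N}U_{T\wedge N}]\le m(T).
\]
As $N\to\infty$ the left-hand side tends to $\gamma\,r(T)\,m(T)$, by \eqref{eq:geometric}.

\paragraph{(ii) Delay.}
This is Wald's argument, as in \citet{zab}. Fix $k$. The lower inequality in \eqref{eq:sandwich}
gives $\sum_{j=k}^n(Z_j+c)\le\log U_n<\log\gamma$ for $k\le n<T$. The empty sum is also below
$\log\gamma$, because $\gamma>1$. One more term adds at most $z+c$, so for every $N$
\[
\sum_{j=k}^N\ind\{T\ge j\}(Z_j+c)\le\log\gamma+z+c .
\]
Under $\Prob_k$, each $Z_j$ with $j\ge k$ has mean $\mu$ and is independent of $\cF_{j-1}$. Hence
\[
(\mu+c)\sum_{j=k}^N\Prob_k(T\ge j\mid\cF_{k-1})\le\log\gamma+z+c ,
\]
and the sum increases to $\E_k[(T-k+1)^+\mid\cF_{k-1}]$ as $N\to\infty$. \qed

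\subsubsection{Proof of Proposition~\ref{prop:lower}}

Let $L=f_1/f_0$ and $L_n=L(x_n)$, so that $\E_0L=1$, $\E_0[L\log L]=D$ and $\E_0\sqrt L=1-\delta$,
with $0\log0=0$. Define
\[
Q_0=0,\qquad Q_n=(1+Q_{n-1})L_n/\rho,\qquad G(u)=u\log u+2\sqrt u .
\]
Suppose first that $T$ is bounded, and abbreviate $m(T)$, $a(T)$, $r(T)$ to $m$, $a$, $r$.

\emph{The delay as a stopped sum.} For $k\le n$ the density of $\Prob_k$ with respect to
$\Prob_\infty$ on $\cF_{n-1}$ is $L_k\cdots L_{n-1}$, the empty product being one. Unrolling the
recursion for $Q$ gives $\sum_{k\le n}\rho^{k-1}L_k\cdots L_{n-1}=\rho^{n-1}(1+Q_{n-1})$. This
yields the classical identity
\begin{equation}\label{eq:delaysum}
a=\sum_{n\ge1}\sum_{k\le n}\rho^{k-1}\Prob_k(T\ge n)
=\E_\infty\sum_{n\le T}\rho^{n-1}(1+Q_{n-1}).
\end{equation}

\emph{One step.} With $u=Q_{n-1}$ and $v=1+u$,
\begin{align}
\Delta_nG(Q)
&=(D+c)v+(v\log v-u\log u)+2\sqrt\rho\,(1-\delta)\sqrt v-2\sqrt u\notag\\
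&\le(D+c)v+(1+\log v)+2-2\delta\sqrt v\notag\\
&\le(D+c)v+C.\label{eq:drift}
\end{align}
The second line uses $u\log(1+1/u)\le1$, $\rho\le1$ and $\sqrt v-\sqrt u\le1$. The third is
$\log y\le y-1$ at $y=\delta\sqrt v$. Since $G$ is bounded below and each $Q_n$ is integrable,
\eqref{eq:drift} also shows by induction that each $G(Q_n)$ is integrable.

\emph{Summation.} As $\Delta_nQ=1$, \eqref{eq:telescope} gives $\E_\infty[\rho^TQ_T]=m$, while
$\E_\infty\rho^T=rm>0$ by \eqref{eq:geometric}. So $Q_T$ has mean $1/r$ under the probability
proportional to $\rho^T\,\mathrm d\Prob_\infty$. Apply Jensen's inequality to $u\log u\le G(u)$
under that probability, and then use \eqref{eq:telescope}, \eqref{eq:drift} and
\eqref{eq:delaysum}:
\[
m\log(1/r)\ \le\ \E_\infty[\rho^TG(Q_T)]\ \le\ (D+c)\,a+C\,m .
\]
Thus $\log(1/r)\le(D+c)\,a/m+C$ for every bounded detector.

Now let $T$ be any detector with $r(T)\le1/\gamma$, and apply this inequality to $T\wedge N$. By
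monotone convergence $r(T\wedge N)\to r(T)$. The quotient $a(T\wedge N)/m(T\wedge N)$ tends to
$d(T)$ if $p>0$, and by \eqref{eq:average} it is at most $\ADD(T\wedge N)\le d(T)$ if $p=0$.
Therefore $\log\gamma\le(D+c)\,d(T)+C$. \qed

\subsection{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\paragraph{(a) Tilt.}
The function $\psi(t)=\E_0e^{t\Lambda}-1$ is smooth because $\Lambda$ is bounded, and
$\psi(0)=0$, $\psi'(0)=-J/2<0$. Since $\E_1\Lambda>0$ and $f_1\ll f_0$, the set $\{\Lambda>0\}$ has
positive $f_0$-probability. So $\psi$ is strictly convex and tends to infinity as $t\to\infty$. It
therefore has exactly one further zero $\theta_0$, which is positive, and for $t>0$ the sign of
$\psi(t)$ is that of $t-\theta_0$.

\paragraph{(b), (c) False alarms and delay.}
Take $Z=\theta_0\Lambda$ in Proposition~\ref{prop:upper}; its hypotheses hold by (a) and
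\eqref{eq:means}. The sequences $U=R$ and $U=S/p$ satisfy \eqref{eq:sandwich} with equality on the
right. For the \CUSUM{}, define $U$ by equality on the left. Induction gives
$e^{W_n}=\max(1,U_n)$, so for $h>0$ the conditions $W_n\ge h$ and $U_n\ge e^h$ coincide. Each rule
is thus the first passage of $U$ over its level $\gamma$. Part (b) is
Proposition~\ref{prop:upper}(i) read through \eqref{eq:constraint}, and its last sentence follows
from \eqref{eq:bayes}. Part (c) is Proposition~\ref{prop:upper}(ii) together with $d\le\ADD$.

\paragraph{(d) Efficiency.}
Put $\mu=\E_1Z>0$. The usual proof of Gibbs' inequality, from $y\le e^y-1$, gives
\[
\mu-D=\E_1(Z-\ell)\le\E_1e^{Z-\ell}-1=\E_0[e^Z;\,f_1>0]-1\le0 .
\]
Hence $0<e(s)\le1$. Equality holds throughout exactly when $Z=\ell$ $f_1$-almost surely and
$f_1>0$ $f_0$-almost surely. As $Z$ is finite and $f_1\ll f_0$, this is equivalent to $Z=\ell$
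$f_0$-almost surely.

The stated thresholds meet their constraints by (b), and by \eqref{eq:constraint} those
constraints are the ones defining $d^*(\gamma)$. Both $d^*(\gamma)$ and $(\log\gamma)/(D+c)$ are at
least $(\log\gamma-C)/(D+c)$, the former by Proposition~\ref{prop:lower}. Divide the bound of (c)
by this number. Since $0<\mu\le D$ and $c\ge0$, one has $(D+c)/(\mu+c)\le D/\mu=1/e(s)$, and
\eqref{eq:ratio} follows.

\paragraph{(e) Local limit.}
The expansion of \citet{zab} shortens when it is carried out in $L^1$ and normalised by $J$. A
product of two factors converging in $L^2$ converges in $L^1$, so
\[
\frac{g_\theta-f_0}{\theta}
=\frac{\sqrt{g_\theta}-\sqrt{f_0}}{\theta}\,\bigl(\sqrt{g_\theta}+\sqrt{f_0}\bigr)
\longrightarrow qf_0\quad\text{in }L^1 .
\]
The features being bounded, $\vY/\theta\to\vB$ and $\mC_1\to\mC_0$. Hence $\mF\to2\mC_0\succ0$,
$\vK\to\mathbf0$, $\sup|\Lambda|\to0$ and $J/\theta^2\to I\kappa(\Phi)/2$. Because
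$\vK\ne\mathbf0$, \eqref{eq:means} gives
\[
\frac{\E_0\Lambda^2}{J}=\frac{\vK\tp\mC_0\vK}{\vK\tp\mF\vK}+\frac J4\longrightarrow\frac12 ,
\]
whether or not $\vB$ vanishes. For fixed $t>0$, Taylor's formula reads
$e^{t\Lambda}=1+t\Lambda+\tfrac12t^2\Lambda^2e^\zeta$ with $|\zeta|\le t\sup|\Lambda|\to0$. Thus
\[
\psi(t)/J\longrightarrow-t/2+t^2/4=t(t-2)/4 .
\]
The sign rule in (a), used at $t=2\pm\varepsilon$ for each $\varepsilon\in(0,2)$, yields
$\theta_0\to2$. Consequently
\[
e(s)=\frac{\theta_0}2\cdot\frac{J/\theta^2}{D/\theta^2}\longrightarrow\kappa(\Phi).
\]
Finally $\kappa(\Phi)\ge0$ because $\mC_0\succ0$, and expanding the square gives
\[
\E_0\bigl[\{q-\vB\tp\mC_0^{-1}(\vphi-\vu_0)\}^2\bigr]=I\,\{1-\kappa(\Phi)\}.
\]
The residual in braces is orthogonal in $L^2(f_0)$ to every entry of $\vphi-\vu_0$, so it vanishes
exactly when $q$ lies in their span. This proves $\kappa(\Phi)\le1$ and the case of equality. \qed

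\end{document}
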